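# SELECTIVE ATTENTION AND THE LIMITS OF EXPERIENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** How much can a person learn to notice? I study an agent who can describe events ever more finely and who, as in Schwartzstein (2014), is unlikely to record a detail that he believes is unlikely to matter. With one omitted variable, occasional attention is known to restore learning at an exponential rate. I show that with an unending list of features, learning obeys a logarithmic law. In every nondegenerate environment, the agent distinguishes only $o(\log t)$ categories in almost all of his first $t$ periods. This holds whether he is naive or sophisticated about missing data, and even if he allocates attention optimally at an arbitrarily small cost. Under continuous attention I determine how long each discovery takes. Forecast error falls as a power of $\log t$, where a fully attentive Bayesian with the same prior achieves a power of $t$. Finally, in the original two-variable model, an experienced naive agent can need time exponential in the number of his categories to notice even a perfect predictor. I identify the exponent and bound it below by the strength of his stereotypes.

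## 1. INTRODUCTION

Experience is supposed to bring finer distinctions. A loan officer who starts by sorting applicants into good and bad risks should end her career with many grades, and a farmer should come to track more and more features of his plots. Yet experienced people often use few categories and overlook variables that matter, as do the seaweed farmers studied by Hanna, Mullainathan and Schwartzstein (2014).

Schwartzstein (2014) explains such failures by selective attention. A person who doubts that a variable matters does not record it, and so never collects the evidence that would change his mind. The permanent errors in that paper rest on a threshold rule, under which a doubted variable is never noticed. When attention varies continuously with beliefs, its Propositions 7 and 8 show that inattention disappears at an exponential rate.¹ This leaves open a question on which the relevance of the theory turns. If people occasionally notice what they believe to be irrelevant, does selective attention seriously limit what they learn?

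In this paper I show that it does. The limit appears once there are many things to notice, and it takes the same form in every nondegenerate environment: the number of categories a person uses grows more slowly than the logarithm of his experience.

For an example, suppose a borrower of quality $w$, uniform on $[0,1]$, repays with probability $1/4+w/2$. The loan officer does not know this. By attending to $k$ binary digits of $w$ she sorts borrowers into $K=2^k$ grades.

- If she records everything, she is convinced within $O(K^3\log K)$ periods that at least $K$ grades are needed. Her mean squared forecast error after $t$ periods is $O((\log t/t)^{2/3})$.
- If she is Schwartzstein's continuously attentive agent, with the same prior, reaching $K$ grades takes $K!\,e^{O(K)}$ periods. Her error is of order $(\log\log t/\log t)^2$.

The reason is that a finer model has more parameters to learn, so it forecasts worse at first even when it is closer to the truth. Its posterior probability falls before it rises. For a fully attentive agent the fall is harmless, because data keep arriving. For a selectively attentive agent the fall cuts off the data that would reverse it. The drop in log odds grows with the number of new parameters, and the time needed to recover is exponential in the drop.

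Section 2 describes the environment and the fully attentive benchmark. Section 3 proves the logarithmic law (Proposition 1) and shows that it covers optimal attention (Proposition 2). Section 4 gives matching bounds on discovery times and forecast error (Propositions 3 and 4). Section 5 returns to the original two-variable model and shows that naivete produces exponential delays even when the omitted variable has a large effect (Proposition 5). Section 6 considers debiasing (Proposition 6).

The economic papers closest to this one ask whether an inattentive agent ever corrects an error (Schwartzstein 2014; Hanna et al. 2014; Gagnon-Bartsch, Rabin and Schwartzstein). I ask how fast his model can grow. Al-Najjar and Pai (2014), Mohlin (2014) and Montiel Olea et al. (2022) explain why simple models prevail when data are scarce. Here the simple model keeps the relevant data scarce. Jin (2026) shows how the Bayesian preference for simplicity selects limit beliefs in finite-dimensional problems with endogenous data. The idea that expertise deters a switch to something better appears in Jovanovic and Nyarko (1996).

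The closest mathematical result I know is that of Zhang and Combes (2021). They construct combinatorial bandits in which Thompson sampling takes exponentially, or even factorially, long in the dimension to play the best action. Their lower bounds concern a particular algorithm in particular instances. The law proved here holds in every nondegenerate environment and for a class of attention rules that includes the optimal one.²

---

¹ Section and proposition numbers refer to the working-paper version of Schwartzstein (2014).

² The proofs adapt two tools from Bayesian asymptotics to endogenously coarsened data: the square-root martingale of Walker (2004) and the prior-mass bound of Ghosal, Ghosh and van der Vaart (2000).

## 2. SETUP AND BAYESIAN BENCHMARK

**2.1. Setup.** An agent forecasts $y\in\{0,1\}$ from features $z=(z_1,z_2,\dots)\in\{0,1\}^{\mathbb N}$. The first $k$ features, written $z^k$, place an event in one of $2^k$ *categories of depth* $k$. Except in Section 5 and its proofs, $K$ stands for $2^k$. Events are independent across periods, $z$ has a known distribution $g$, and $\Pr(y=1\mid z)=\theta_0(z)$ is unknown.

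Let $\|\cdot\|$ be the norm of $L^2(g)$ and let $E_k$ denote conditional expectation given $z^k$. Define
$$\delta_k=\|E_k\theta_0-E_{k-1}\theta_0\|^2,\qquad r_k=\|\theta_0-E_k\theta_0\|^2=\sum_{j>k}\delta_j .$$
Thus $\delta_k$ is the variance explained by feature $k$, and $r_k$ is the error of the best forecast based on $k$ features. Necessarily $r_k\to0$.

The prior is that of Diaconis and Freedman (1993), which Schwartzstein's prior resembles. The agent gives probability $\pi_k$ to the model $M_k$, $k\ge0$, in which only the first $k$ features matter. Under $M_k$ the $2^k$ success probabilities are independent with common density $\psi$ and mean $\tau$. Call this distribution $\mu^k$.

**Assumption 1.** There are $G<\infty$ and $\varepsilon>0$ such that $G^{-1}2^{-k}\le g(z^k)\le G2^{-k}$ for every category and $\varepsilon\le\theta_0\le1-\varepsilon$. Also $\sigma\equiv\|\theta_0-\tau\|>0$.

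**Assumption 2.** There are $\Psi,A<\infty$ such that $\Psi^{-1}\le\psi\le\Psi$ on $[0,1]$ and $\pi_k\ge e^{-A2^k}$ for all $k$. Also $\sum_k\sqrt{\pi_k}<\infty$.

Features may be correlated, and no smoothness is imposed. The condition $\sigma>0$ excludes only the environment in which the agent's initial forecast is already exactly right. Both assumptions are maintained outside Section 5.

For explicit rates I use the following class of environments. The notation $\asymp$ means that the ratio of the two sides is bounded above and away from zero.

**Definition 1.** The environment is *$\alpha$-regular*, for $\alpha>0$, if $\delta_j\asymp2^{-2\alpha j}$ over $j\ge1$.

The loan officer's environment is 1-regular.

Let $\hat f_t(z)$ be the agent's posterior mean forecast in period $t$ as a function of that period's features. His average error is
$$\mathcal E_t=\frac1{t-1}\sum_{t'<t}\|\hat f_{t'}-\theta_0\|^2 .$$
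Probability statements refer to the true process unless I say otherwise.

**2.2. Standard Bayesian.** A standard Bayesian records every feature.

**Observation 1.** *In an $\alpha$-regular environment, the standard Bayesian has $\mathcal E_t=O\big((\log t/t)^{2\alpha/(2\alpha+1)}\big)$ almost surely.*

All proofs are in the appendices. Rates of this kind are familiar (Ghosal, Lember and van der Vaart 2008). I record this one to show that the prior serves a fully attentive agent well. It attains the usual nonparametric rate, up to a logarithm, without knowledge of $\alpha$.

## 3. SELECTIVE ATTENTION

Before seeing the period-$t$ event, the agent fixes a *depth* $D_t\in\{0,1,\dots,\infty\}$. He encodes the outcome and the first $D_t$ features, and records the remaining features as $\emptyset$. He may treat the missing entries in either of two ways.

- A *naive* agent, as in Schwartzstein (2014), treats $\emptyset$ as one more value of a feature. Under $M_k$ he has independent parameters $\theta^{(j)}\sim\mu^j$ for $j\le k$, and he applies $\theta^{(\min\{D,k\})}$ to records of depth $D$.
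- A *sophisticated* agent uses the correct likelihood. Under $M_k$ he has a single $\theta\sim\mu^k$, and he applies $E_D\theta$ to records of depth $D$.

Let $\hat\pi^t_k$ be his posterior probability of $M_k$ at the start of period $t$. Then $\hat\pi^t_{\ge k}=\sum_{m\ge k}\hat\pi^t_m$ is the probability he attaches to feature $k$ mattering.

**Assumption 3.** There are $a>0$ and $A<\infty$ such that, for all $t$ and $k\ge1$,
$$\Pr(D_t\ge k\mid\text{history before }t)\le e^{A2^k}\,(\hat\pi^t_{\ge k})^a .$$

*Discussion of assumptions.* Under Schwartzstein's rule, the agent draws a level of busyness $b_t$ and encodes a feature when his probability that it matters exceeds $b_t$. Because $\hat\pi^t_{\ge k}$ decreases in $k$, this rule always encodes an initial segment of the features. It satisfies Assumption 3 when $b_t$ is a positive constant. It also does so when the $b_t$ are independent with $\Pr(b_t\le p)=p^a$ on $[0,1]$, a case I call *continuous attention*. Schwartzstein's continuous specification has $a=1$. Assumption 3 is much weaker than either rule, since it lets attention exceed belief by a factor exponential in the number of categories.

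**3.1. The logarithmic law.** The following is the main result.

**Proposition 1.** *Let the agent be naive or sophisticated, and let Assumption 3 hold. For every $\gamma>0$ there is $C_\gamma<\infty$ such that, almost surely, for all large $t$,*
$$\#\{t'<t:\ 2^{D_{t'}}>\gamma\log t\}\le C_\gamma\log t .$$
*Consequently $\mathcal E_t\ge(1-o(1))\,r_{\lfloor\log_2(\gamma\log t)\rfloor}$ almost surely.*

Apart from logarithmically many exceptional periods, the agent encodes fewer than $\log_2\log t$ bits about the features of an event. Models of rational inattention (Sims 2003) start from a bound on information flow. Here a bound emerges from learning.

To see why, suppose feature $k$ has been encoded $sK$ times. The finer model has at least $K/2$ extra parameters, each of which costs about $\frac12\log s$ in log marginal likelihood. Its gain in fit is at most of order $sKr_{k-1}$. Since $r_{k-1}\to0$ in every environment, $s$ can be large while the gain remains of order $K$. At that point the agent's belief in feature $k$ is at most roughly $s^{-K/4}$, and he waits at least roughly $s^{aK/4}$ periods for one more observation of it. The proof shows that neither deeper models nor the agent's choice among depths offers a way around this wait.

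**3.2. Optimal attention.** One might suspect that the law reflects a poor heuristic. Consider therefore a sophisticated agent who observes an independent cost shock $b_t\sim U[0,1]$, chooses $D_t$, makes a forecast $\hat y_t\in[0,1]$, and loses
$$(\hat y_t-y_t)^2+b_t\sum_{j\le D_t}c_j,\qquad\text{where } c_j\ge e^{-A2^j}\text{ and }\sum_jc_j\le1 .$$
He minimizes subjective expected loss with discount factor $\rho<1$, taking full account of the value of experimentation.

**Proposition 2.** *Every optimal policy satisfies Assumption 3 with $a=1$, and hence obeys the logarithmic law. In particular, in an $\alpha$-regular environment, $(\log t)^{2\alpha}\mathcal E_t\to\infty$ almost surely.*

The costs can be so small that $c_j<\delta_j$ for every $j$. An agent who knew $\theta_0$ would then encode every feature in every period. Comparing Proposition 2 with Observation 1, an arbitrarily small cost of attention changes the rate of learning from polynomial to at best logarithmic, for any fixed degree of patience.

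## 4. CONTINUOUS ATTENTION

Under continuous attention the delay can be determined sharply. Let
$$T_k=\sup\{t:D_t<k\}$$
be the last period in which the agent fails to encode feature $k$. Set $\nu=1$ for a sophisticated agent and $\nu=2$ for a naive one.

**Proposition 3.** *Suppose attention is continuous and, for some $A<\infty$, $\delta_j\ge e^{-Aj}$ for all $j\ge1$. There is $C<\infty$ such that, almost surely, for all large $k$,*
$$\frac{a\nu}4K\log\frac1{r_{k-1}}-CK\ \le\ \log T_k\ \le\ \frac{a\nu}4\max_{1\le j\le k}2^j\log\frac1{\delta_j}+CK .$$
*Before the date given by the lower bound, feature $k$ is encoded at most $K/r_{k-1}$ times. In an $\alpha$-regular environment,*
$$\log T_k=\frac{a\nu\alpha}2\,K\log K+O(K).$$

The agent therefore discovers every feature in the end. To leading order in the exponent, naivete squares the waiting time. When a category splits in two, the sophisticated agent has one new number to learn, since he already knows the average. The naive agent starts both halves afresh.

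Proposition 3 also shows that the logarithmic law is nearly attained. If $\delta_j\asymp j^{-4}$, then $\log T_k\asymp K\log\log K$, so the agent typically uses on the order of $\log t/\log\log\log t$ categories.

**Proposition 4.** *Suppose attention is continuous and the environment is $\alpha$-regular. For either type of agent, almost surely,*
$$\mathcal E_t\asymp\left(\frac{\log\log t}{\log t}\right)^{2\alpha}\quad\text{as }t\to\infty .$$

## 5. EXPERIENCE AND STEREOTYPES

The features missed so far have small effects. I now show that a naive agent also misses large ones.

Return to Schwartzstein's two-variable model. The variable $x$ is always encoded and believed to matter. It takes $K$ values, with $1/(GK)\le g(x)\le G/K$. The variable $z$ lies in a fixed finite set $Z$ and is believed to matter with prior probability $\pi_Z\in(0,1)$. The *coarse* model has one parameter for each $x$. The naive agent's *fine* model has one for each element of $X\times(Z\cup\{\emptyset\})$. Parameters are independent with density $\psi$, bounded as in Assumption 2.

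The agent is *experienced*: he spends $t_0$ periods without encoding $z$. Thereafter he encodes $z$ with probability equal to his posterior on the fine model. Let $T\ge1$ be the time from $t_0$ to his last failure to encode $z$, with $T=1$ if there is no failure. Define
$$u(x)=E[y\mid x],\qquad \underline u=\min_x\min\{u(x),1-u(x)\},\qquad \sigma_X^2=E\big[(u(x)-\tau)^2\big].$$
Let $d=I(y;z\mid x)$ be the conditional mutual information. This is the asymptotic learning rate in Schwartzstein's Proposition 8.

Write $p(y;q)=q^y(1-q)^{1-y}$. For a list $\mathsf V$ of outcomes, let $m(\mathsf V)=\int\prod_{y\in\mathsf V}p(y;q)\,\psi(q)\,dq$. Given $n$ independent, fully encoded observations, let $\mathsf V_{xz}$ list the outcomes in cell $(x,z)$, and put
$$\lambda_n=\log\frac{\prod_{x,z}m(\mathsf V_{xz})}{\prod_{i\le n}p(y_i;u(x_i))},\qquad B=\sup_{n\ge0}\,(-E\lambda_n).$$
The *barrier* $B$ is the largest expected amount by which a newly started fine model falls behind a fully trained coarse one in cumulative log score.

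**Proposition 5.** *Fix $G,\psi,Z,\pi_Z$ and $d_0>0$. Consider a sequence of environments with $K\to\infty$, $d\ge d_0$, $\underline u\ge K^{-2}$ and $t_0\ge K^4/\underline u^2$. There is $C<\infty$ such that, with probability tending to one, the naive agent has*
$$|\log T-B|\le CK^{3/4}$$
*and encodes $z$ at most $K^{5/4}$ times in the $\exp(B-CK^{3/4})$ periods after $t_0$. Moreover,*
$$B\ge\frac{\sigma_X^2}2\left\lfloor\frac{\sigma_X^2K}{8G}\right\rfloor .$$

The lower bound on $B$ does not involve $d$. Suppose $x$ is irrelevant given $z$. Then all variation in $u(x)$ is omitted variable bias, and $\sigma_X^2\ge\operatorname{Var}u(x)$. The stronger the erroneous stereotype, the longer the guaranteed delay. This gives a general form to the suggestion in Section 5.1 of Schwartzstein (2014) that larger biases may last longer. The mechanism is the dilution described in his Section 7.1: on first noticing $z$, the fine model reverts to the prior. Proposition 5 measures how that setback feeds back into attention.

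*Friendliness example.* In Schwartzstein's example, people are friendly during recreation and never at work. Let there be $K$ equally common occupations and a uniform $\psi$. Suppose half the occupations are met at work 90 percent of the time and half 10 percent of the time. Then $d\approx0.325$, which suggests that learning takes a few periods.

Here $m(\mathsf V_{xz})=1/(1+|\mathsf V_{xz}|)$. Writing $P_\lambda$ for a Poisson variable with mean $\lambda$,
$$-E\lambda_{2K}/K\to E\log(1+P_{1.8})+E\log(1+P_{0.2})-2d\approx0.39 .$$
For large $K$, the student therefore needs more than $e^{0.38K}$ periods, with high probability, to settle on a variable that determines the outcome. If instead every occupation is met at work half the time, he has no stereotype, and $B=0$ because $1+n\le2^n$.

The delay does not require a prior that is wrong about the size of effects.

**Observation 2.** *Let $z$ be a fair coin independent of $x$, let the true success probabilities be drawn independently from $\psi$, and let $t_0\ge K^8$. There is $c>0$ such that the naive agent has $T\ge e^{cK}$ with probability tending to one. In contrast, for any $\lambda\in(0,1)$, with probability at least $1-\lambda$ a sophisticated agent's chance of encoding $z$ is at least $\lambda\pi_Z$ in every period after $t_0$.*

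## 6. DEBIASING

Return to the setting of Sections 2–4. Urging the agent to be open-minded achieves little. Multiplying his propensity to encode feature $k$ by $e^{A2^k}$ leaves Assumption 3, and so the logarithmic law, intact. Making him keep records is far more effective.

**Proposition 6.** *Let the environment be $\alpha$-regular, and let depths be chosen by any rule. There is $C<\infty$ such that, almost surely, the following holds for all large $k$ and all $t\le e^{K^2}$. If feature $k$ has been encoded at least $CK^{1+2\alpha}\log K$ times before $t$, then $\hat\pi^t_{\ge k}\ge1-e^{-K}$.*

Polynomially many compulsory observations thus replace a factorial wait. The proposition applies in particular to the standard Bayesian, which gives the bound quoted for the loan officer.

## 7. CONCLUSION

Continuous attention removes the permanent errors of the threshold model, but it leaves a severe limit on learning. Each distinction the agent acquires doubles the number of parameters in the next refinement, and the time needed to accept a refinement is at least exponential in that number. He therefore thinks coarsely at every horizon, even when he eventually learns everything.

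Two parts of the model delimit the result. Features are ordered from coarse to fine, and parameters within a model are independent, so the agent finds it very unlikely that a feature has a small but nonzero effect in all categories at once. I do not claim the law for agents who can test features in any combination, or whose priors include a common unknown scale for effects.

## APPENDIX A. LIKELIHOODS AND USEFUL LEMMAS

Constants $c,C>0$ may change from line to line. They depend on the primitives but not on $j,k,t$ or $s$. I repeatedly use Ville's inequality: a nonnegative supermartingale starting at $X_1$ ever exceeds $e^\lambda X_1$ with probability at most $e^{-\lambda}$. Put $H_k=\exp(4^k)$, and fix $k_0$ with $\|E_{k_0}\theta_0-\tau\|\ge3\sigma/4$. In the appendices, $(y_t,z_t)$ denotes the period-$t$ event.

**A.1. Likelihoods.** Let $\mathcal F_t$ contain everything before period $t$, together with $D_t$. A *scheme* is an $\mathcal F_t$-measurable rule that either skips period $t$ or assigns it a depth. The agent's depths form one scheme, and I obtain others by skipping periods or truncating depths. For any scheme, sums and products omit skipped periods, and $N_l=N_l(t)$ counts the periods before $t$ with depth at least $l$.

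Fix a scheme and a prior $\mu$ over parameters $\omega$. Let $f_t^\omega$ be a $(0,1)$-valued function of $z^{D_t}$ determined by $\omega$ and $\mathcal F_t$. Define
$$\ell_t(\omega)=\prod_{t'<t}\frac{p(y_{t'};f^\omega_{t'}(z_{t'}))}{p(y_{t'};E_{D_{t'}}\theta_0(z_{t'}))},\qquad W_t=\int\ell_t\,d\mu,\qquad \bar f_t=\frac{\int f_t^\omega\,\ell_t\,d\mu}{W_t}.$$

**Lemma 1.** *The process $W_t$ is a martingale, and*
$$\sqrt{W_t}\,\exp\Big(\tfrac12\sum_{t'<t}\|\bar f_{t'}-E_{D_{t'}}\theta_0\|^2\Big)\tag{1}$$
*is a supermartingale. If every $f^\omega_t$ takes values in $[\varepsilon/2,1-\varepsilon/2]$, so is*
$$\int\ell_t(\omega)^{-1}\exp\Big(-\tfrac4\varepsilon\sum_{t'<t}\|f^\omega_{t'}-E_{D_{t'}}\theta_0\|^2\Big)d\mu .\tag{2}$$

**Proof.** We have $W_{t+1}/W_t=p(y_t;\bar f_t(z_t))/p(y_t;E_{D_t}\theta_0(z_t))$. Given $\mathcal F_t$ and $z_t^{D_t}$, the outcome is Bernoulli with mean $u=E_{D_t}\theta_0(z_t)$. For such an outcome,
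$$E\frac{p(y;q)}{p(y;u)}=1,\qquad E\sqrt{\frac{p(y;q)}{p(y;u)}}\le1-\frac{(u-q)^2}2,\qquad E\frac{p(y;u)}{p(y;q)}=1+\frac{(u-q)^2}{q(1-q)}.$$
Average over $z_t$ and use $1+x\le e^x$. ∎

Write $S_t(\mu)$ for $W_t$ when $\mu$ is a prior over functions $\theta$ and $f_t^\theta=E_{D_t}\theta$. Write $W^m_t$ for the agent's normalized likelihood of $M_m$, so that $\hat\pi_m^t\propto\pi_mW^m_t$. For the sophisticated agent, $W_t^m=S_t(\mu^m)$. For the naive agent,
$$W_t^m=V_t^m\prod_{j<m}U_t^j .\tag{3}$$
Here $U^j_t$ is $S_t(\mu^j)$ computed from the periods with $D_t=j$, and $V^j_t$ is $S_t(\mu^j)$ computed from the periods with $D_t\ge j$.

**A.2. Bounds on marginal likelihoods.** Identify a function of $z^k$ with the vector of its $K$ values. Volumes and densities refer to these coordinates.

**Lemma 2.** *For all $m\ge k$, the density of $E_k\theta$ under $\mu^m$ is at most $e^{CK}$ on $\{u:\|u-\tau\|\ge\sigma/2\}$.*

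**Proof.** Let $R=2^{m-k}$. The case $R=1$ is immediate. Otherwise the $K$ values $u_x-\tau$ are independent. Each is a weighted sum of $R$ independent centered variables, with weights in $[G^{-2}/R,\,G^2/R]$. Split the sum into halves $Y_1+Y_2$.

Theorem 1.2 of Rudelson and Vershynin (2015) states that if independent $X_i$ have densities at most $\Psi$ and $\sum a_i^2=1$, then $\sum a_iX_i$ has density at most $\sqrt2\,\Psi$. So each half has density at most $C\sqrt R$. By Hoeffding's inequality, the density of $Y_1+Y_2$ at $v$ is at most
$$C\sqrt R\,\big[\Pr(|Y_1|\ge|v|/2)+\Pr(|Y_2|\ge|v|/2)\big]\le C\sqrt R\,e^{-cRv^2}.$$
On the stated set, $\sum_x(u_x-\tau)^2\ge K\sigma^2/(4G)$. The joint density is therefore at most $\big(C\sqrt R\,e^{-cR\sigma^2/(4G)}\big)^K$, and the base is bounded in $R$. ∎

Let $\kappa_0=1$ and $\kappa_l=2^{l-1}$ for $l\ge1$. For a given scheme, define the complexity penalty and the forgone fit of $M_j$ by
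$$\Phi_j=\sum_{l\le j}\frac{\kappa_l}2\log\Big(1+\frac{N_l}{2^l}\Big),\qquad F_j=\sum_{l>j}N_l\delta_l .$$
Replacing each $2^l$ inside the logarithm by $2^j$ changes $\Phi_j$ by at most $\sum_{l\le j}\kappa_l(j-l)=O(2^j)$.

**Lemma 3.** *There is $C$ such that, for every scheme and every $k\ge\max\{k_0,1\}$, the following hold for all $t\le H_k$ with probability at least $1-e^{-k^2}$.*

*(i) For all $j\le k$,*
$$-\Phi_j-CF_j-C(2^j+k^2)\le\log S_t(\mu^j)\le-\Phi_j-F_j+C(2^j+k^2).$$

*(ii) If $\log t\le aK\log(1+N_k/K)$, then $\log\sum_{m\ge k}\pi_mS_t(\mu^m)\le-\Phi_k+CK$.*

**Proof.** *Coordinates.* Fix $j\le k$, and take the $L^2(g)$-orthonormal Haar basis $(e_i)$ for functions of $z^j$. Level $0$ consists of the constant function. Level $l\ge1$ has $\kappa_l$ elements, one for each category of depth $l-1$; that element is a mean-zero function of $z^l$ supported on the category. Write $l(i)$ for the level of $e_i$. Then $|e_i|\le\sqrt{G2^{l(i)}}$.

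At each date, let $n_i$ be the power of two satisfying $n_i\le2^j+N_{l(i)}<2n_i$, and call $(n_i)$ the *profile*. Since $n_i$ depends only on the level of $i$, at most $(2\cdot4^k+1)^{k+1}\le e^{Ck^2}$ profiles can occur by date $H_k$.

For each $j$ and each fixed profile I use at most three supermartingales. By Ville's inequality and a union bound, with probability at least $1-e^{-k^2}$ none ever exceeds $e^{Ck^2}$ times its initial value. I work on this event, at dates that have the fixed profile.

A box whose $i$th coefficient ranges over an interval of length $n_i^{-1/2}$ has volume
$$\prod_in_i^{-1/2}\prod_{z^j}g(z^j)^{-1/2}=\exp\big(-\Phi_j+O(2^j)\big).\tag{4}$$

*Lower bound.* Let $Q$ consist of the functions of $z^j$ with $|\langle\theta-\theta_0,e_i\rangle|\le\varepsilon/(8\sqrt{Gn_i})$ for all $i$. At any $z$, only one basis element per level is nonzero, and $n_i\ge2^j$. Hence $|\theta-E_j\theta_0|\le\varepsilon/2$ everywhere for $\theta\in Q$. By (4), $\mu^j(Q)\ge\exp(-\Phi_j-C2^j)$. For $\theta\in Q$,
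$$\sum_{t'<t}\|E_{D_{t'}}(\theta-\theta_0)\|^2=\sum_iN_{l(i)}\langle\theta-\theta_0,e_i\rangle^2+F_j\le2^j+F_j .$$
Apply (2) with the prior $\mu^j(\cdot\mid Q)$. It gives $\int\ell_t^{-1}d\mu^j(\cdot\mid Q)\le\exp\big(C(2^j+k^2+F_j)\big)$. Jensen's inequality now yields the lower bound in (i).

*Upper bound.* Let $\mu$ be either $\mu^j$ or, when $j=k$, the normalized mixture of the $\mu^m$, $m\ge k$, with weights $\pi_m$. Put $F=F_j$ in the first case and $F=0$ in the second. For $v\in\mathbb Z^{2^j}$ define
$$Q_v=\big\{\theta:\ \sqrt{n_i}\,\langle\theta-\theta_0,e_i\rangle\in[v_i-\tfrac12,v_i+\tfrac12)\text{ for all }i\big\},$$
and consider only boxes with $\mu(Q_v)>0$.

Any posterior mean $\bar\theta$ under $\mu(\cdot\mid Q_v)$ satisfies $\langle\bar\theta-\theta_0,e_i\rangle^2\ge v_i^2/(4n_i)$, by convexity. In particular $\sum_iv_i^2/(4n_i)\le1$. Since $N_{l(i)}\ge n_i-2^j$, the sum in (1) for this prior is at least
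$$\sum_i\frac{N_{l(i)}v_i^2}{4n_i}+F\ \ge\ \frac{|v|^2}4-2^j+F .$$
Let $X_t$ be the sum over $v$ of the supermartingales (1), weighted by $e^{-|v|^2/16}$. Then $X_1\le8^{2^j}$. Subadditivity of the square root gives
$$\sqrt{S_t(\mu)}\le\sum_v\sqrt{\mu(Q_v)\,S_t(\mu(\cdot\mid Q_v))}\le X_t\,e^{(2^j-F)/2}\sup_v\sqrt{\mu(Q_v)}\,e^{-|v|^2/16}.$$
Therefore
$$S_t(\mu)\le e^{C(2^j+k^2)-F}\,\sup_v\mu(Q_v)e^{-|v|^2/8}.\tag{5}$$
The density of $\mu^j$ is at most $\Psi^{2^j}$, so (4) and (5) complete (i).

For (ii), first take a box that contains no function $u$ of $z^k$ with $\|u-\tau\|<\sigma/2$. Lemma 2 and (4) bound its mass by $\exp(-\Phi_k+CK)$.

If a box contains such a $u$, then $\|E_{k_0}(u-\theta_0)\|\ge\sigma/4$. Hence $\sum_{l(i)\le k_0}(|v_i|+\frac12)^2/n_i\ge\sigma^2/16$. These $n_i$ are at least $N_{k_0}/2$, so $|v|^2/8\ge cN_{k_0}-C$. On the other hand, the condition on $t$ and $N_k\le N_{k_0}$ give
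$$\Phi_k\le2^{k_0}\log t+\tfrac K2\log(1+N_{k_0}/K)+CK\le CK\log(1+N_{k_0}/K)+CK\le cN_{k_0}+C'K .$$
Thus $e^{-|v|^2/8}\le\exp(-\Phi_k+CK)$ for these boxes, and (5) proves (ii). ∎

For each $k$ I apply Lemma 3 to $O(k^2)$ schemes: the agent's own, those defining $U^j$ and $V^j$ for $j\le k$, and their truncations at depths $l\le k$. By the Borel–Cantelli lemma, all the resulting bounds hold almost surely for all large $k$. In particular, let $\phi_j(n)=2^{j-1}\log(1+n/2^j)$. Up to errors of size $C(2^j+k^2)$,
$$\log U^j=-\phi_j(N_j-N_{j+1}),\qquad -\phi_j(N_j)-CF_j\le\log V^j\le-\phi_j(N_j)-F_j .\tag{6}$$

**A.3. Bounds on beliefs.** Define
$$h_l(n)=n\delta_l-\frac{\nu2^l}4\log\Big(1+\frac n{2^l}\Big).$$

**Lemma 4.** *Almost surely, for all large $k$, all $1\le l\le k$ and all $t\le H_k$,*
$$\log\frac{\hat\pi^t_{\ge l}}{1-\hat\pi^t_{\ge l}}\ge\min_{j<l}\sum_{j<i\le l}h_i(N_i)-CK .$$

**Proof.** The ratio $W^i/W^{i-1}$ is unchanged if every depth is truncated at $i$. For the truncated scheme, $F_i=0$ and $F_{i-1}=N_i\delta_i$. For the sophisticated agent, Lemma 3(i) then gives
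$$\log(W^i/W^{i-1})\ge h_i(N_i)-C(2^i+k^2).$$
For the naive agent the ratio equals $V^iU^{i-1}/V^{i-1}$. The same inequality follows from (6), because $\phi_{i-1}$ is increasing. Sum over $j<i\le l$; the errors total $O(K)$. Finally, the odds in question are at least $\pi_lW^l/\max_{j<l}W^j$. ∎

The next lemma gives the fall in beliefs. Call an integer $s$ *admissible for $k$* if $s_0\le s\le\min\{1/r_{k-1},e^{k^2}\}$, where $s_0$ is a sufficiently large constant.

**Lemma 5.** *Almost surely, the following holds for all large $k$. If $s$ is admissible, $N_k(t)=sK$ and $\log t\le aK\log s$, then*
$$\log\frac{\hat\pi^t_{\ge k}}{\hat\pi^t_{k-1}}\le-\frac K4\log s+CK .$$
*If also the agent is naive and $N_{k-1}(t)\ge2sK$, then $K/4$ can be replaced by $K/2$.*

**Proof.** The hypotheses give $F_{k-1}\le N_kr_{k-1}\le K$, and $t\le H_k$ for large $k$. For the sophisticated agent, Lemma 3 bounds the log odds by
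$$-\Phi_k+\Phi_{k-1}+CK=-\tfrac K4\log(1+s)+CK .$$

For the naive agent and $m\ge k$, (3) gives
$$\frac{W^m}{W^{k-1}}=\frac{U^{k-1}}{V^{k-1}}\,R^m,\qquad R^m=V^m\prod_{k\le j<m}U^j .$$
By (6),
$$\log\frac{U^{k-1}}{V^{k-1}}\le\frac K4\log\Big(1+\frac{N_k}{K/2+N_{k-1}-N_k}\Big)+CK .$$
This is always at most $\frac K4\log s+CK$, and it is at most $CK$ when $N_{k-1}\ge2N_k$. It therefore suffices to prove
$$\sum_{m\ge k}\pi_mR^m\le\exp\big(-\tfrac K2\log s+CK\big).\tag{7}$$

For model $m$, assign each period with $D\ge k$ the *level* $\min\{D,m\}$. Then $R^m$ has one factor for each level from $k$ to $m$. Let $I=\lfloor\frac14\log_2s\rfloor$, and divide the models into two groups.

*Group 1: for some $0\le i<I$, level $k+i$ has at least $sK2^{-i-2}$ periods.* By (6), applied with $k+i$ in place of $k$, the logarithm of the corresponding factor is at most
$$-2^{i-1}K\log(s4^{-i-1})+C2^iK .$$
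For $i=0$ this is at most $-\frac K2\log s+CK$. For $i\ge1$ we have $4^{i+1}\le\sqrt s$. The expression is then at most $-2^iK(\frac14\log s-C)\le-\frac K2\log s+2CK$, provided $s_0$ is large.

Let $R^{m,j}$ be $R^m$ with its level-$j$ factor removed. By Lemma 1, $\sum_{m\ge j}\pi_mR^{m,j}$ is a martingale with initial value at most one. Outside an event of probability $(k^2+1)e^{-K}$, it stays below $e^K$ for every $k\le j\le k+k^2$. Summing over $i<I\le k^2$ bounds the contribution of Group 1 as in (7).

*Group 2: all other models.* For these, at least $sK/2$ periods have level at least $k+I$. Let $c_0=\sigma^2/(4G)$. Call a period of level $j$ *fresh* if fewer than $c_02^j$ earlier periods had that level. In a fresh period, model $m$ forecasts $\tau$ outside a set of probability at most $Gc_0$. Hence
$$\|\bar f_t-E_{D_t}\theta_0\|^2\ge\tfrac9{16}\sigma^2-Gc_0\ge\sigma^2/4 .$$
Let $J^m$ count the fresh periods. Sum the supermartingales (1) for the $R^m$ with weights $\sqrt{\pi_m}$. Outside an event of probability $Ce^{-K}$, at all dates,
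$$\sum_{m\ge k}\sqrt{\pi_mR^m}\,e^{\sigma^2J^m/8}\le e^K .$$
In Group 2, $J^m\ge\min\{sK/2,\,c_02^IK\}\ge cs^{1/4}K$. The contribution of this group is thus at most $\exp(2K-cs^{1/4}K)$, which satisfies (7).

The exceptional probabilities are summable in $k$, and the lemma follows. ∎

## APPENDIX B. PROOFS

**B.1. Proof of Observation 1.** Apply (1) to the agent's entire prior. A nonnegative supermartingale is almost surely bounded, so
$$\sum_{t'<t}\|\hat f_{t'}-E_{D_{t'}}\theta_0\|^2\le-\log(\pi_kW^k_t)+O(1).$$
By Lemma 3, (3) and (6), for either type of agent, all large $k$ and $2\le t\le H_k$,
$$\sum_{t'<t}\|\hat f_{t'}-E_{D_{t'}}\theta_0\|^2\le CK\log t+CN_kr_k+O(1).\tag{8}$$
For the standard Bayesian, $D_t=\infty$. Since $r_k\asymp K^{-2\alpha}$, choosing $K\asymp(t/\log t)^{1/(2\alpha+1)}$ gives the result. ∎

**B.2. Proofs of results from Section 3.**

**Lemma 6.** *Let Assumption 3 hold. There is $C_1$ with the following property. For any deterministic sequence $(s_k)$ that is admissible for large $k$, almost surely, for all large $k$,*
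$$N_k(t)\le s_kK\quad\text{whenever}\quad\log t\le\tfrac a4K\log s_k-C_1K .$$
*For a naive agent with continuous attention, $a/4$ can be replaced by $a/2$.*

**Proof.** Write $s=s_k$. Let $q_1$ and $q_2$ be the exponentials of the two bounds in Lemma 5, and let $\bar T$ be the stated horizon.

If $N_k$ exceeds $sK$ by date $\bar T$, some period $t\le\bar T$ has $N_k(t)=sK$ and $D_t\ge k$. By Lemma 5, that period has $\hat\pi^t_{\ge k}\le q_1$. The probability that any period up to $\bar T$ has both $\hat\pi^t_{\ge k}\le q_1$ and $D_t\ge k$ is at most $\bar Te^{AK}q_1^a$. This is at most $e^{-K}$ when $C_1$ is large, and the Borel–Cantelli lemma gives the first claim.

For the second claim, consider the periods with $N_k(t)=sK$ and $D_t\ge k-1$. Conditional on the past and on $D_t\ge k-1$, the probability that $D_t\ge k$ is $(\hat\pi^t_{\ge k}/\hat\pi^t_{\ge k-1})^a$. So the probability that one of the first $sK$ such periods has both $\hat\pi^t_{\ge k}/\hat\pi^t_{k-1}\le q_1$ and $D_t\ge k$ is at most $sKq_1^a$. This is at most $e^{-K}$ when $s_0$ and $k$ are large.

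Hence, almost surely for large $k$, a period up to $\bar T$ in which $N_k$ passes $sK$ must have $N_{k-1}\ge2sK$. By Lemma 5 it has $\hat\pi^t_{\ge k}\le q_2$. Repeat the first argument with $q_2$. ∎

**Proof of Proposition 1.** Choose an integer $s\ge s_0$ with $\frac a4\log s-C_1\ge1/\gamma$. Because $r_k\to0$, it is admissible for all large $k$. Given $t$, let $k$ be the least integer with $2^k>\gamma\log t$. Then $\log t<K/\gamma$, and Lemma 6 gives
$$N_k(t)\le sK\le2s\gamma\log t .$$
In each of the other periods the forecast is a function of $z^{k-1}$, so its error is at least $r_{k-1}$. ∎

**Proof of Proposition 2.** Suppose the policy prescribes $D_t\ge k$, and consider the following deviation. The agent encodes $k-1$ features and draws the remaining prescribed features himself from $g(\cdot\mid z^{k-1})$. He then acts forever as the policy would on this partly invented record.

The deviation saves at least $b_tc_k$. Conditional on any $M_j$ with $j<k$, the invented record has the same joint law with the parameter and all outcomes as a real record, so all other expected losses are unchanged. Conditional on the remaining models, they rise by at most $2/(1-\rho)$. Optimality therefore requires
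$$b_tc_k\le\frac{2\hat\pi^t_{\ge k}}{1-\rho}\quad\text{on }\{D_t\ge k\}.$$
This holds with subjective probability one. It also holds with true probability one, since every finite record has positive subjective likelihood. As $b_t$ is uniform,
$$\Pr(D_t\ge k\mid\text{history})\le\frac{2\hat\pi^t_{\ge k}}{(1-\rho)c_k},$$
which is Assumption 3 with a larger $A$. In a regular environment, Proposition 1 gives $\liminf_t(\log t)^{2\alpha}\mathcal E_t\ge c\gamma^{-2\alpha}$ for every $\gamma>0$. ∎

**B.3. Proofs of results from Sections 4 and 6.**

**Proof of Proposition 3.** *Lower bound.* The integer $s_k=\lfloor1/r_{k-1}\rfloor$ tends to infinity and is at most $e^{Ak}$, so it is admissible for large $k$. By Lemma 6, $N_k\le s_kK$ up to the date
$$T_k^-=\exp\big(\tfrac{a\nu}4K\log s_k-C_1K\big).$$
Since $s_kK=o(T_k^-)$, we have $T_k\ge T_k^-/2$ for large $k$.

*Upper bound.* Let $\beta=\frac\nu4\max_{1\le j\le k}2^j\log(1/\delta_j)$, so that $\beta=O(kK)$. For $0<\delta\le1$ and $x\ge0$ we have $\log(1+x)\le\log(1/\delta)+\delta x$. Hence, for large $k$ and all $1\le i\le k$,
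$$h_i(n)\ge-\beta\ \text{ for all }n,\qquad h_i(n)\ge n\delta_i/2\ \text{ for }n\ge e^K .$$

Suppose $t\le H_k$ and $N_k(t)<e^K$. Let $l\ge1$ be the least index with $N_l(t)<e^K$. Lemma 4 gives $\hat\pi^t_{\ge l}>q$, where $q=\exp(-\beta-CK)$. A period with $b_t\le q$ therefore increases $N_l$. After $k\lceil e^K\rceil$ such periods, $N_k\ge e^K$.

These periods occur independently with probability $q^a$. Put $T_k^+=\lceil e^{2K}q^{-a}\rceil$, which is below $H_k$ for large $k$. By Chebyshev's inequality, at least $e^{2K}/2$ of them occur by $T_k^+$, outside an event of probability $4e^{-2K}$. Thus, almost surely for large $k$, $N_k(t)\ge e^K$ for all $t>T_k^+$.

Lemma 4 now gives $1-\hat\pi^t_{\ge k}\le\exp(-e^{K/2})$ on $(T_k^+,H_k]$. The probability that some $b_t$ with $t\le H_k$ is this close to one is at most $CH_k\exp(-e^{K/2})$, which is summable in $k$. So $D_t\ge k$ throughout $(T_k^+,H_k]$ for all large $k$. Because $T_{k+1}^+\le H_k$, the intervals with indices $k,k+1,\dots$ cover $(T_k^+,\infty)$. Hence $T_k\le T_k^+$.

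In a regular environment, both bounds equal $\frac{a\nu\alpha}2K\log K+O(K)$. ∎

**Proof of Proposition 4.** Given large $t$, let $k$ be the least index with $t\le T_k^-$. Then $\log t\asymp K\log K$, so $K\asymp\log t/\log\log t$, and $t\le H_k$. Proposition 3 gives $N_k(t)\le K/r_{k-1}=o(t)$ and $T_{k-2}=o(t)$. In all but a vanishing fraction of periods, the depth is therefore $k-2$ or $k-1$. That fraction is $O(e^{-K})$, since $t>T^-_{k-1}$.

By orthogonality,
$$\|\hat f_{t'}-\theta_0\|^2=r_{D_{t'}}+\|\hat f_{t'}-E_{D_{t'}}\theta_0\|^2 .$$
The first term averages to order $K^{-2\alpha}$. By (8), the second averages to $O(K\log t/t)$, which is negligible. ∎

**Proof of Proposition 6.** For $1\le i\le k$ we have $N_i\ge N_k$ and $\delta_i\ge cK^{-2\alpha}$. If the constant in the proposition is large, then $h_i(N_i)\ge N_i\delta_i/2\ge K\log K$. Apply Lemma 4 with $l=k$. That lemma does not use Assumption 3. ∎

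**B.4. Proofs of results from Section 5.**

**Proof of Proposition 5.** Constants here depend only on $G,\psi,Z,\pi_Z$ and $d_0$. "With high probability" means with probability tending to one as $K\to\infty$.

Attention is chosen before the event is drawn. The successive encoded observations therefore form an i.i.d. sequence, as do the successive unencoded outcomes in any one category. (Extend any finite sequence by independent draws.) Compute $\lambda_n$ from the encoded sequence.

At date $t$, let $N$ be the number of encoded observations. Let $L_x(q)$ be the likelihood of the encoded outcomes in category $x$ under success probability $q$. Let $\psi_{x,t}$ be the posterior from the unencoded outcomes in that category. The Bayes factor $\Lambda_t$ of the fine model against the coarse one satisfies
$$\log\Lambda_t=\lambda_N-\sum_x\log\int\frac{L_x(q)}{L_x(u(x))}\,\psi_{x,t}(dq).\tag{9}$$
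I use the elementary fact that a Bernoulli likelihood $L$ based on $n$ outcomes obeys
$$\max_qL(q)\le(n+1)\int_0^1L(q)\,dq .\tag{10}$$
Put $\bar n=\lceil K^{5/4}\rceil$.

*Step 1: with high probability, $|\log\Lambda_t-\lambda_N|\le CK^{3/4}$ whenever $t>t_0$ and $N\le\bar n$.*

Let $\zeta=\underline u/\sqrt K$ and $n_0=t_0/(2GK)$. Then $n_0\zeta^2\ge K^2/(2G)$ and $\zeta^{-2}\le K^5$. By Chernoff's bound, with high probability every category has at least $n_0$ observations by date $t_0$. By Hoeffding's inequality and a union bound, with high probability the frequency $\bar y$ among the first $n$ unencoded outcomes in category $x$ lies within $\zeta/2$ of $u(x)$, for all $x$ and all $n\ge n_0$.

By (10) and Pinsker's inequality, the posterior density is at most $\Psi^2(n+1)e^{-2n(q-\bar y)^2}$. Thus $\psi_{x,t}$ gives mass at most $e^{-cK^2}$ to $\{|q-u(x)|>\zeta\}$. On that set, $L_x(q)/L_x(u(x))\le K^{2\bar n}$. Off it, each factor of this ratio lies within $K^{-1/2}$ of one. The sum in (9) is therefore at most $2N/\sqrt K+1$ in absolute value.

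*Step 2: with high probability, $|\lambda_n-E\lambda_n|\le K^{3/4}$ for all $n\le\bar n$.*

Appending an outcome to a list of length at most $n$ multiplies $m$ by a factor between $\Psi^{-2}/(n+2)$ and $1$. Since also $\underline u\ge K^{-2}$, changing one observation changes $\lambda_n$ by at most $C\log K$. McDiarmid's bounded differences inequality bounds the total failure probability by $2\bar n\exp(-cK^{1/4}/\log^2K)$.

*Step 3: with high probability, $\log\Lambda_t\ge Nd/2$ whenever $N\ge\bar n$.*

By (10), $\lambda_n\ge\xi_n-K|Z|\log(\Psi(n+1))$, where
$$\xi_n=\sum_{i\le n}\log\frac{p(y_i;\theta_0(x_i,z_i))}{p(y_i;u(x_i))}.$$
The increments of $\xi_n$ have mean $d$. Their variance is bounded by an absolute constant, because $p\log^2p$ is bounded on $[0,1]$. The Hájek–Rényi inequality gives $\xi_n\ge3nd/4$ for all $n\ge\bar n$, outside an event of probability $C/\bar n$.

Next, $\prod_x\big[\int_0^1L_x(q)\,dq\,/L_x(u(x))\big]$ is a mean-one martingale in $N$, so with high probability it stays below $e^K$. By (10), the sum in (9) is then at most $K\log(N+1)+K$. This proves the claim.

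The bound on $\lambda_n$ also gives $E\lambda_n>0$ for $n\ge\bar n$. Since $\lambda_0=0$, the supremum defining $B$ is attained at some $n^*<\bar n$.

*Step 4: waiting times.* The odds of encoding are $\Lambda_t\pi_Z/(1-\pi_Z)$. On the events above, the following hold for a constant $C'$.

- While $N=n^*$, the probability of encoding is at most $\exp(-B+C'K^{3/4})$. By a union bound, with high probability $N$ does not pass $n^*$ within $\exp(B-(C'+1)K^{3/4})$ periods.
- While $N<\bar n$, the probability of encoding is at least $\exp(-B-C'K^{3/4})$. With high probability, $N$ reaches $\bar n$ within $\exp(B+(C'+1)K^{3/4})$ periods.
- After that, the probability of any failure to encode is at most $\sum_{n\ge\bar n}Ce^{-nd/2}$, which tends to zero.

These give the claims about $T$ and the number of encodings. The lower bound on $T$ is automatic when $B\le CK^{3/4}$, since $T\ge1$.

*Step 5: the bound on $B$.* Let $n=\lfloor\sigma_X^2K/(8G)\rfloor$. Before any of the first $n$ encoded observations, the values of $x$ already seen in the encoded sequence have probability at most $\sigma_X^2/8$.

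At an unseen $x$ the fine model forecasts $\tau$. The conditional mean of $e^{(\lambda_i-\lambda_{i-1})/2}$ is then at most $1-(u(x)-\tau)^2/2$. At any $x$ it is at most $\sum_y\sqrt{p(y;u(x))}\le\sqrt2$. Averaging over $x$ bounds it by
$$1-\frac{\sigma_X^2}2+\frac{\sqrt2\,\sigma_X^2}8\le1-\frac{\sigma_X^2}4 .$$
Hence $Ee^{\lambda_n/2}\le e^{-\sigma_X^2n/4}$, and Jensen's inequality gives $B\ge-E\lambda_n\ge\sigma_X^2n/2$. ∎

**Proof of Observation 2.** Each $u(x)$ has density at most $2\Psi$, so $\Pr(\underline u<K^{-2})\le4\Psi/K$. Both $d$ and $\sigma_X^2$ are averages of bounded i.i.d. variables with positive means, with weights at most $G/K$. They are therefore bounded away from zero with high probability, and Proposition 5 applies.

For the sophisticated agent, the true process, including the draw of the parameters, is the one his fine model describes. The reciprocal of his Bayes factor is then a mean-one martingale. By Ville's inequality, the Bayes factor stays above $\lambda$ with probability at least $1-\lambda$. On that event his posterior is always at least $\lambda\pi_Z$. ∎

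## REFERENCES

Al-Najjar, N. and M. Pai (2014). "Coarse Decision Making and Overfitting." *Journal of Economic Theory* 150.

Diaconis, P. and D. Freedman (1993). "Nonparametric Binary Regression: A Bayesian Approach." *Annals of Statistics* 21.

Gagnon-Bartsch, T., M. Rabin and J. Schwartzstein. "Channeled Attention and Stable Errors." Working paper.

Ghosal, S., J. Ghosh and A. van der Vaart (2000). "Convergence Rates of Posterior Distributions." *Annals of Statistics* 28.

Ghosal, S., J. Lember and A. van der Vaart (2008). "Nonparametric Bayesian Model Selection and Averaging." *Electronic Journal of Statistics* 2.

Hanna, R., S. Mullainathan and J. Schwartzstein (2014). "Learning through Noticing: Theory and Evidence from a Field Experiment." *Quarterly Journal of Economics* 129.

Jin, D. (2026). "Singular Equilibrium and Selection of Narratives." arXiv:2610.11615.

Jovanovic, B. and Y. Nyarko (1996). "Learning by Doing and the Choice of Technology." *Econometrica* 64.

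Mohlin, E. (2014). "Optimal Categorization." *Journal of Economic Theory* 152.

Montiel Olea, J., P. Ortoleva, M. Pai and A. Prat (2022). "Competing Models." *Quarterly Journal of Economics* 137.

Rudelson, M. and R. Vershynin (2015). "Small Ball Probabilities for Linear Images of High-Dimensional Distributions." *International Mathematics Research Notices* 2015(19).

Schwartzstein, J. (2014). "Selective Attention and Learning." *Journal of the European Economic Association* 12.

Sims, C. (2003). "Implications of Rational Inattention." *Journal of Monetary Economics* 50.

Walker, S. (2004). "New Approaches to Bayesian Consistency." *Annals of Statistics* 32.

Zhang, R. and R. Combes (2021). "On the Suboptimality of Thompson Sampling in High Dimensions." arXiv:2102.05502.
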